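\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\CC}{\mathscr C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lifting uniform learners via the spectrum of a decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
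\maketitle

\begin{abstract}
Blanc, Lange, Malik, and Tan showed that a uniform-distribution learner can be lifted to any distribution that splits into few subcubes. We determine the cost of lifting from subcubes to an arbitrary distribution $\D$, up to polynomial changes in the parameters. For general learners used as a blackbox, their decomposition turns out to be necessary. For statistical query (SQ) learners it is not. There the cost is the number of \emph{large eigenvalues} of a random walk through the subcubes, which can be exponentially smaller than the number of subcubes.

We also give an efficient lifter that exploits this gap. Every quasipolynomial-time uniform SQ learner for a class closed under restrictions yields a quasipolynomial-time learner under unknown product distributions and high-temperature Ising models. The lifter uses only random examples and preserves agnostic guarantees. Already for product distributions, quasipolynomial SQ complexity is unavoidable, and blackbox lifting of general learners has exponential cost.
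\end{abstract}

\section{Introduction}

Many concept classes that resist distribution-free PAC learning~\cite{Val84} have fast learners under the uniform distribution. A lifting theorem carries such learners over to other distributions without reopening their analyses. This paper is about how far they can be carried.

\paragraph{Lifting by decomposition.}
Blanc, Lange, Malik, and Tan~\cite{BLMT23} considered distributions whose pmf is a depth-$d$ decision tree. Such a distribution is uniform on each of at most $2^d$ subcubes, and a learner for a class closed under restrictions can be run on each one. Given conditional samples, this turns a polynomial-time learner into an $n^{O(d)}$-time one. Blanc, Lange, Strassle, and Tan~\cite{BLST25} removed the conditional samples, and allowed subcube partitions and other base distributions. Both lifters hand the learner a sample from each piece, so the pieces must be heavy enough to receive one.

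\paragraph{Where decomposition stops.}
This requirement excludes the most familiar non-uniform distributions. Suppose the $n$ bits are independent and each equals $1$ with probability $1/4$. In any decomposition into uniform subcubes, every piece has exponentially small weight, so no two examples come from the same piece. Results that do carry uniform learners to such distributions analyze one algorithm, the low-degree algorithm~\cite{BOW10,CGMV26}, or need the class to be closed under composition with a sampler~\cite{FJS91,BCKRS22}.

\subsection{This work}

The authors of~\cite{BLMT23} asked for learners whose efficiency is governed by the inherent complexity of the distribution, and proposed decision tree depth as a measure. We ask which measure is the right one.
\begin{quote}
\emph{Is the number of pieces the true cost of lifting? If it is not, what is?}
\end{quote}
The answer depends on the learner. It is yes for arbitrary learners. It is no for SQ learners~\cite{Kea98}, a family that contains the low-degree algorithm~\cite{LMN93} and most other known learners from random examples. An SQ learner can be run correctly on exponentially many subcubes at once, even when almost none of them contains an example.

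\section{Our results}

Let $X=\bits^n$, and let $\U_\rho$ be the uniform distribution on a subcube $\rho$. An SQ algorithm has \emph{complexity $M$} if it makes at most $M$ queries, each with tolerance $1/M$. A \emph{subcube learner} is given $\rho$ and learns under $\U_\rho$. This is the kind of base learner used in~\cite{BLST25}. A uniform learner for a class closed under restrictions yields one (Fact~\ref{fact:sub}).

\subsection{First main result: Lifting to exponentially many subcubes}

An Ising model has pmf proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i)$, where $J$ is symmetric with zero diagonal. Its \emph{width} is $\max_i\sum_j|J_{ij}|$. Width below $1$ is the usual form of Dobrushin's high-temperature condition.

\begin{theorem}[Efficient lifting; see Proposition~\ref{prop:eff} for the general version]\label{thm:eff}
Let $\CC$ be closed under restrictions. Suppose an SQ algorithm of complexity $M$ and running time $T$ learns $\CC$ to error $\eps$ under the uniform distribution. Let $\D$ be an unknown product distribution, or an unknown Ising model of width $1-\Omega(1)$ with $|\theta_i|=O(\log n)$. Then $\CC$ can be learned under $\D$ to error $O(\eps)$ using
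\[
(M/\eps)^{O(\log n)}\ \text{random examples}\qquad\text{and time}\qquad \poly(T)\cdot(M/\eps)^{O(\log^2 n)}.
\]
For unknown mixtures of $k$ product distributions, the time is $\poly(T)\cdot(kM/\eps)^{O(k^3\log n+\log^2n)}$. In all cases, an agnostic learner with error $\mathrm{opt}+\eps$ lifts to one with error $\mathrm{opt}+O(\eps)$.
\end{theorem}

These distributions typically have decision tree depth $n$, where the uniform-learner lifters of~\cite{BLMT23,BLST25} take exponential time.

\subsection{Second main result: The inherent complexity of a distribution}

\begin{definition}[Covers and their walks]
Let $\R$ be a distribution over subcubes, with \emph{mean} $\nu=\E_{\rho\sim\R}\U_\rho$. It is a \emph{decomposition} of $\D$ if $\nu=\D$. It is a \emph{$(W,\eps)$-cover} of $\D$ if $\Pr_{x\sim\D}[\D(x)>W\nu(x)]\le\eps$. Its \emph{walk matrix}, indexed by the support of $\nu$, is
\[
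P(x,y)=\frac{\E_{\rho\sim\R}[\U_\rho(x)\,\U_\rho(y)]}{\sqrt{\nu(x)\nu(y)}}.
\]
\end{definition}

This is the symmetrized transition matrix of the following walk: from $x$, draw $\rho$ from its posterior given $x$, then move to a uniform point of $\rho$. Its eigenvalues lie in $[0,1]$.

\begin{definition}[Size and rank of $\D$]
Fix parameters $(W,\eps,\tau)$.
\begin{itemize}
\item $\D$ has \emph{size at most $B$} if it has a $(W,\eps)$-cover in which every subcube $\rho$ satisfies $\U_\rho(x)\le B\,\D(x)$ on all but a $\tau$ fraction of its points.
\item $\D$ has \emph{rank at most $B$} if it has a $(W,\eps)$-cover with a \emph{core} $X_0\subseteq\mathrm{supp}(\nu)$ such that $\nu(X_0)\ge1-\tau$, $\nu\le B\,\D$ on $X_0$, and the submatrix of $P$ on $X_0$ has at most $B$ eigenvalues above $\tau$.
\end{itemize}
\end{definition}

Size asks that each piece carry about a $1/B$ fraction of the mass. Rank ignores the weights of individual pieces. For $W\ge2$, a mixture of $s$ subcubes has size at most $2s/\eps$ and rank at most $s$. The $1/4$-biased distribution has size $2^{\Omega(n)}$ but rank only $n^{O(\log(1/\tau))}$.

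In the next two theorems $\D$ is arbitrary, $W,B\ge2$, and $\eps,\tau\in(0,1/2]$.

\begin{theorem}[Rank characterizes the lifting of SQ learners]\label{thm:rank}\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\D$ has rank at most $B$. Let $\CC$ have an SQ subcube learner with error $\alpha$ and complexity $M$, where $\tau\le\alpha^2/(2^{11}M^6)$. Then $\CC$ is SQ learnable under $\D$ to error $\eps+4W\alpha$ with complexity $\poly(B,M/\alpha)$.
\item[(b)] Otherwise, some class has an SQ subcube learner with error $2/\sqrt W$ and complexity $\poly(n,W,1/\tau)$, yet learning it under $\D$ to error $\eps/16$ requires SQ complexity $\Omega(\eps B^{1/12})$.
\end{enumerate}
\end{theorem}

Now consider subcube learners that take $m$ labeled examples and have error $\alpha$. A \emph{blackbox lifter} may depend on $\D$, $m$, and $\alpha$, but not on the class or the learner. It receives a test point from $\D$, draws labeled examples from $\D$, calls the learner on inputs of its choice, and predicts the label. Its \emph{cost} is the number of points it receives plus the number of calls. All other computation is free.

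\begin{theorem}[Size characterizes the lifting of general learners]\label{thm:size}
Let $W\ge2/\eps$.
\begin{enumerate}
\item[(a)] If $\D$ has size at most $B$ and $\tau\le\alpha/m$, there is a blackbox lifter with error $\eps+3W\alpha$ and cost $O(mB/\alpha)$.
\item[(b)] If $\D$ does not have size at most $B$, then for $\alpha=1/W$ and some $m=\poly(n,W,1/\tau)$, every blackbox lifter with error $\eps/16$ has cost $\Omega(\eps^2B)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The biased cube]\label{cor:bias}
Let $\D$ be the $1/4$-biased product distribution, and consider learning to a small constant error. SQ subcube learners of complexity $\poly(n)$ lift to $\D$ with SQ complexity $n^{O(\log n)}$, and $n^{\Omega(\log n)}$ is necessary for some class. Blackbox lifting of general $\poly(n)$-sample subcube learners costs $2^{\Omega(n)}$.
\end{corollary}

\paragraph{Proof overview.}
We keep a model $h:X\to[-1,1]$ of the target $f$. On any subcube we can run the learner with no data, by answering its queries according to $h$. If these answers are often wrong, then $f-h$ correlates with a known query on many subcubes. We cannot measure these local correlations one by one, and their signs are unknown, so averaging them may give zero.

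For Theorem~\ref{thm:rank} we remove the signs by squaring the covariance of the possible residuals $f-h$. The result is a positive semidefinite matrix that is large on steps of the walk. If the walk has few large eigenvalues, this forces a global correlation, which we can measure. Semidefinite duality gives the converse.

For Theorem~\ref{thm:eff} we multiply the local queries along a trajectory of the walk. Each query appears twice, so its sign cancels. We run all trajectories with the same randomness until they merge, and the product becomes an explicit function correlated with $f-h$. Merging has a second use. Each new model evaluates the previous one at many points, and merging keeps this recursion inside a small set.

\subsection{Other related work}

\paragraph{The low-degree algorithm.}
Blais, O'Donnell, and Wimmer~\cite{BOW10} transferred noise sensitivity bounds from the uniform distribution to product distributions. We use their way of splitting a product distribution into subcubes. Chandrasekaran, Gaitonde, Moitra, and Vasilyan~\cite{CGMV26} extended the low-degree theory to a wide range of high-temperature Ising models; see also~\cite{FYYZ26}. For that algorithm, their bounds are stronger than Theorem~\ref{thm:eff} and cover more Ising models. Our theorem applies to every SQ learner, including adaptive learners for classes with no low-degree approximation.

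\paragraph{Techniques we build on.}
Running an SQ learner against the current hypothesis is due to Simon~\cite{Sim07} and Feldman~\cite{Fel12}, and our update rule is the standard one from that work and from~\cite{TTV09}. The link between local correlation, global correlation, and the number of large eigenvalues is due to Barak, Raghavendra, and Steurer~\cite{BRS11}. Coalescing random maps come from Propp and Wilson~\cite{PW96}. Our Ising walk uses auxiliary edge variables in the manner of Edwards and Sokal~\cite{ES88}. The last step of our SQ lower bound follows~\cite{BFJKMR94}.

\section{Discussion and future work}

Theorems~\ref{thm:rank} and~\ref{thm:size} count queries, examples, and calls, with $\D$ known. Their lower bounds concern subcube learners, and the learners constructed there are not time-efficient. It would be interesting to have efficient ones under a cryptographic assumption.

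On the algorithmic side, we need a walk that can be simulated and that coalesces. We do not know whether small rank and conditional samples suffice, or whether the $\log^2n$ in Theorem~\ref{thm:eff} can be reduced to $\log n$.

The two characterizations use only that there are $2^{O(n)}$ subcubes and that single points are subcubes. They therefore apply to richer families of pieces, such as those obtained by also identifying variables. Bounding the rank of low-temperature models with respect to such pieces is a natural next step.

\section{Preliminaries}

\paragraph{Notation.}
We write $\ip{g,g'}_\D=\E_\D[gg']$, and $\ip{g,g'}_\rho$ for the same quantity under $\U_\rho$. For $b\in X$, the point $\rho[b]$ is $b$ with the fixed coordinates of $\rho$ overwritten. Labels $y\in\bits$ satisfy $\E[y\mid x]=f(x)$ for some $f:X\to[-1,1]$. In the realizable case $f\in\CC$.

Errors are expectations over the examples and the algorithm's coins. Repetition and validation give high-probability bounds at an additive loss of $\eps$. We treat real arithmetic as exact; polynomially many bits of precision suffice.

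\paragraph{Statistical queries.}
A query is a function $Q:X\times\bits\to[-1,1]$, and an answer is \emph{valid} if it is within $1/M$ of $\E[Q(x,y)]$. Writing $Q(x,y)=Q_0(x)+y\,\phi(x)$, we call $\phi:X\to[-1,1]$ its \emph{correlational part}. The time bound $T$ also bounds the time to evaluate a query or the hypothesis. By padding and clocking, a learner makes exactly $M\ge2$ queries and halts on any answers. For an SQ subcube learner $\A$, let $\err_\A(\rho)$ be its expected error under $\U_\rho$ against the worst valid oracle.

\begin{fact}\label{fact:sub}
If $\CC$ is closed under restrictions, a uniform SQ learner for $\CC$ yields an SQ subcube learner with complexity $2M$, time $\poly(n,T,M,1/\eps)$, and error larger by at most $\eps$. The same holds for agnostic learners.
\end{fact}
\begin{proof}
As in~\cite{BLMT23}, rerandomize the fixed coordinates of an example from $\U_\rho$. The marginal becomes uniform, and the restriction $c_\rho\in\CC$ has the error that $c\in\CC$ had under $\U_\rho$. To simulate a query, average it over $O(M^2\log(M/\eps))$ fresh settings of the fixed coordinates, and ask the average with tolerance $1/(2M)$. By Hoeffding's inequality all answers are valid except with probability $\eps$. Substitute one more random setting into the hypothesis.
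\end{proof}

\paragraph{Kernels.}
A \emph{kernel} is a positive semidefinite matrix $C$ indexed by $X$ with $C(x,x)\le1$ for all $x$. Define
\[
C(\rho)=\E_{x,y\sim\U_\rho}C(x,y),\qquad \loc_\R(C)=\E_{\rho\sim\R}C(\rho),\qquad \|C\|_\D=\|\sqrt\D\,C\sqrt\D\|_{\mathrm{op}},
\]
where $\sqrt\D$ is the diagonal matrix with entries $\sqrt{\D(x)}$. If $C=\E[uu^\top]$ for a random function $u$, then $\E\ip{u,\psi}_\D^2\le\|C\|_\D\ip{\psi,\psi}_\D$ for every $\psi$.

\section{Running the learner on all subcubes at once}\label{sec:sim}

Fix a distribution $\R$ over subcubes with mean $\nu$, an SQ subcube learner $\A$ of complexity $M$, and an accuracy $\delta$. Put
\[
\lambda=\delta/(16M^3),\qquad m=\lceil 8M^2\ln(2M/\delta)\rceil.
\]
Let $r$ consist of coins for $\A$, uniform strings $b_{j,1},\dots,b_{j,m}\in X$ for each $j\in[M]$, and a uniform index $j^\star\in[M]$.

Given $h:X\to[-1,1]$, the run $\textsc{Sim}(h,\rho,r)$ executes $\A$ on $\rho$. It answers the $j$-th query $Q_0+y\phi$ with the average of $Q_0+h\phi$ over the points $\rho[b_{j,i}]$. Let $\phi^h_{\rho,r}$ be the correlational part of query $j^\star$. It does not depend on $f$. The \emph{discrepancy} of $h$ is
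\[
\Delta(h)=\E_{\rho\sim\R,\,r}\ip{g_h,\phi^h_{\rho,r}}_\rho^2,\qquad\text{where } g_h=(f-h)/2.
\]

\begin{definition}[Feature rule]
A \emph{$\gamma$-feature rule} assigns to each $h$ a random function $\psi:X\to[-1,1]$, whose law does not depend on $f$, such that $\Delta(h)\ge\lambda$ implies $\E_\psi\ip{g_h,\psi}_\D^2\ge\gamma$.
\end{definition}

\begin{figure}[ht]
\begin{framed}
\noindent$\textsc{Lift}(\A,\R,\delta,\gamma)$:

\smallskip
\noindent\textbf{Input:} A $\gamma$-feature rule, and labeled examples from $\D$ or an SQ oracle for them.\\
\textbf{Output:} A hypothesis.
\begin{enumerate}
\item Set $h_0=0$ and $N=\lceil1/(\delta\gamma)\rceil$.
\item For $i=0,\dots,N-1$:
\begin{enumerate}
\item Draw a feature $\psi_i$ for $h_i$.
\item Compute an estimate $\hat c_i$ of $c_i=\ip{f-h_i,\psi_i}_\D$ with mean squared error at most $\delta\gamma$.
\item Let $h_{i+1}$ be $h_i+\hat c_i\psi_i$, clipped to $[-1,1]$.
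\end{enumerate}
\item Choose $i\in\{0,\dots,N-1\}$ uniformly, and a fresh $r$. On input $x$, draw $\rho$ from the posterior of $\R$ given $x$, and apply the hypothesis output by $\textsc{Sim}(h_i,\rho,r)$ to $x$. If $\nu(x)=0$, answer arbitrarily.
\end{enumerate}
\end{framed}
\caption{The lifter. Step 2(b) takes one statistical query or $O(1/(\delta\gamma))$ fresh examples.}
\end{figure}

\begin{lemma}\label{lem:lift}
The output of \textsc{Lift} has error at most $\E_{\rho\sim\R}[\err_\A(\rho)]+3\delta$ under $\nu$.
\end{lemma}
\begin{proof}
Clipping does not increase the distance to $f$, and $|\psi_i|\le1$. So round $i$ decreases $\E_\D[(f-h_i)^2]$ by at least $2c_i\hat c_i-\hat c_i^2=c_i^2-(c_i-\hat c_i)^2$. This quantity starts at most $1$, so $\sum_i\E[c_i^2]\le1+N\delta\gamma$. The feature rule gives $\E[c_i^2]\ge4\gamma\Pr[\Delta(h_i)\ge\lambda]$. Hence the model chosen in Step 3 has $\Delta<\lambda$ except with probability $\delta/2$.

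Fix such an $h$, and draw $\rho$ and $r$. By Markov's inequality, some query of $\textsc{Sim}(h,\rho,r)$ has $|\ip{f-h,\phi}_\rho|>1/(2M)$ with probability at most $16M^3\Delta(h)\le\delta$. By Hoeffding's inequality, some answer is more than $1/(2M)$ from $\E_{\U_\rho}[Q_0+h\phi]$ with probability at most $\delta$.

Outside these events every answer is valid. The run then coincides with the run against the valid oracle that replaces invalid answers by exact ones. Finally, if $x\sim\nu$ and $\rho$ is drawn from the posterior, then $\rho\sim\R$ and $x$ is uniform on $\rho$.
\end{proof}

\section{Efficient lifting: Proof of Theorem~\ref{thm:eff}}

\begin{definition}[Coalescing walk]
A \emph{walk} for $\D$ uses a random seed $a$ to assign to each $x\in X$ a subcube $R_a(x)\ni x$. We require that for $x\sim\D$ independent of $a$, the point $x$ is uniform on $\rho$ conditioned on $R_a(x)=\rho$. A \emph{step} is the random map $x\mapsto R_a(x)[b]$, with $b\in X$ uniform. For $\kappa\in(0,1]$, the walk is \emph{$(t,\kappa,B)$-coalescing} if the composition $F$ of $t$ independent steps satisfies $\E|F(X)|^\kappa\le B$.
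\end{definition}

The law $\R$ of $R_a(x)$ is a decomposition of $\D$, and $R_a$ samples from its posterior.

\begin{proposition}\label{prop:eff}
Suppose we are given a $(t,\kappa,B)$-coalescing walk for $\D$ that is computable in time $T'$. Then any SQ subcube learner $\A$ with complexity $M$ and time $T$ yields a learner with error $\E_{\rho\sim\R}[\err_\A(\rho)]+4\eps$ under $\D$. It uses $S=(B(M/\eps)^t)^{O(1/\kappa)}$ examples and time $\poly(n,T,T')\cdot S^{O(t/\kappa)}$.
\end{proposition}

\subsection{Features from trajectories}

Given $h$, draw independent triples $(a_l,b_l,r_l)$ for $l\in[t]$ and a uniformly random parity $\chi:X\to\bits$. For an input $x_0=x$, put $\rho_l=R_{a_l}(x_{l-1})$ and $x_l=\rho_l[b_l]$. Define
\[
F(x)=x_t,\qquad \sigma(x)=\prod_{l=1}^t\phi^h_{\rho_l,r_l}(x_{l-1})\,\phi^h_{\rho_l,r_l}(x_l),\qquad \psi(x)=\sigma(x)\,\chi(F(x)).
\]

\begin{lemma}\label{lem:traj}
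This is a $\gamma$-feature rule with $\gamma=\lambda^{2t}/(4L)$, where $L=(2B/\lambda^t)^{1/\kappa}$.
\end{lemma}
\begin{proof}
Define an operator on $L^2(\D)$ by
\[
(Ku)(x)=\E_{a,b,r}\big[\phi^h_{\rho,r}(x)\,\phi^h_{\rho,r}(\rho[b])\,u(\rho[b])\big],\qquad \rho=R_a(x).
\]
Given $\rho$, the points $x\sim\D$ and $\rho[b]$ are independent and uniform on $\rho$. Therefore
\[
\ip{u',Ku}_\D=\E_{\rho,r}\big[\ip{u',\phi^h_{\rho,r}}_\rho\ip{u,\phi^h_{\rho,r}}_\rho\big],
\]
and $K$ is positive semidefinite.

Let $g=g_h$, and suppose $\ip{g,Kg}_\D=\Delta(h)\ge\lambda$. Since $\ip{g,g}_\D\le1$, Jensen's inequality in an eigenbasis gives $\ip{g,K^tg}_\D\ge\lambda^t$. For $z\in X$, let $c_z=\E_{x\sim\D}[g(x)\sigma(x)\mathbf 1[F(x)=z]]$. Expanding $K^t$,
\[
\lambda^t\le\E\ \E_{x\sim\D}\big[g(x)\sigma(x)g(F(x))\big]\le\E\sum_z|c_z|.
\]
The last sum is always at most $1$, and it has at most $|F(X)|$ nonzero terms. Markov's inequality gives $\Pr[|F(X)|>L]\le\lambda^t/2$. By Cauchy--Schwarz, $\lambda^t/2\le(L\cdot\E\sum_zc_z^2)^{1/2}$. Finally, $\E_\chi\ip{g,\psi}_\D^2=\sum_zc_z^2$.
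\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
Run \textsc{Lift} with $\delta=\eps$ and these features. Lemmas~\ref{lem:lift} and~\ref{lem:traj} bound the error and the number of examples. It remains to evaluate the models. Evaluating $h_{i+1}(x)$ needs $h_i(x)$ and the values of $h_i$ at $tMm$ further points, so naive recursion takes time exponential in $N$. We instead store every value we compute, and bound the number of distinct points that arise.

Draw all seeds in advance, counting Step 3 as an extra round. Each pair (round $i$, position $l$) has one seed $a$ and $1+Mm$ strings $b$, namely $b_l$ and those in $r_l$. Call the resulting maps $x\mapsto R_a(x)[b]$ \emph{elementary}. There are at most $\Gamma=(N+1)t(1+Mm)$ of them.

Within round $i$, each further point is reached from the input by elementary maps at positions $1,\dots,l$, one per position. The recursive calls from there use only earlier rounds. So every point in the recursion is obtained from $x$ by a sequence of elementary maps that belong to \emph{distinct} pairs $(i,l)$.

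Any fixed sequence of $t$ such maps is a composition of independent steps. By Markov's inequality and a union bound, except with probability $\eps$, all of these at most $\Gamma^t$ compositions have images of size at most $(\Gamma^tB/\eps)^{1/\kappa}$. A point reached by at least $t$ maps lies in the image of the last $t$. At most $\Gamma^t$ points are reached by fewer maps.

Thus, for every $x$, the recursion meets only $(\Gamma^tB/\eps)^{O(1/\kappa)}=S^{O(t/\kappa)}$ points. Each pair (round, point) costs $\poly(n,T,T',M,m,t)$ time. If the bound on the number of points is exceeded, we stop and answer arbitrarily. This adds at most $\eps$ to the error.
\end{proof}

\subsection{Product distributions and their mixtures}

\begin{lemma}\label{lem:prod}
Every product distribution has a $(\lceil\log_2n\rceil,1,e)$-coalescing walk. Its walk matrix has at most $(n+1)^{\log_2(1/\tau)}$ eigenvalues above $\tau$. Every mixture of $k$ product distributions has a $(t,1,ek^t)$-coalescing walk with $t=\lceil\log_2n\rceil$. These walks take time $\poly(n,k)$ given the parameters.
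\end{lemma}
\begin{proof}
The seed is $z\sim\D$, and $R_z(x)$ fixes the coordinates on which $x$ and $z$ agree. Exchanging $x_i$ with $z_i$ preserves their joint law and this subcube, so $x$ is uniform on it. A step sends $x_i$ to $\mathrm{Maj}(x_i,z_i,b_i)$.

With probability $1/2$ we have $z_i=b_i$, and the step overwrites $x_i$ by $z_i$. Otherwise it keeps $x_i$. Hence $\E|F(X)|=(1+2^{-t})^n\le e$. The walk resamples each coordinate with probability $1/2$, so its eigenvalues are $2^{-j}$ with multiplicity at most $\binom nj$.

For a mixture, the seed holds one $z$ per component and a uniform number in $[0,1]$. Use the number to pick a component from its posterior given $x$, and take that component's step. Then $F(X)$ lies in a union of $k^t$ images, one per sequence of components. Each has expected size at most $e$.
\end{proof}

\subsection{Ising models}

\begin{lemma}\label{lem:ising}
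Every Ising model of width at most $1-\zeta$ has an $(O(\zeta^{-2}\log n),\Omega(\zeta^2),e)$-coalescing walk, computable in polynomial time given the parameters.
\end{lemma}
\begin{proof}
\emph{The walk.} Let $p=\zeta/16$. The seed is a set $I$ that contains each coordinate independently with probability $p$, together with uniform numbers $u_i,u_{ij}\in[0,1]$. Given $x$, a pair $\{i,j\}\subseteq I$ is \emph{locked} if $u_{ij}>\exp(-|J_{ij}|-J_{ij}x_ix_j)$. For $i\in I$, let
\[
q_i(x)=\tfrac12+\tfrac12\tanh\Big(\theta_i+\sum_{j\notin I}J_{ij}x_j\Big),
\]
and let $z_i\in\bits$ equal $1$ exactly when $u_i\le q_i(x)$. A coordinate $i$ is free in $R_a(x)$ if it lies in $I$, lies in no locked pair, and has $z_i\ne x_i$.

Let $x\sim\D$. Condition on $I$, on $x$ outside $I$, on the set of locked pairs, and on $x$ at their endpoints. An unlocked pair in $I$ contributes the factor $e^{J_{ij}x_ix_j}\cdot e^{-|J_{ij}|-J_{ij}x_ix_j}$, which is constant. So the remaining $x_i$ are independent with $\Pr[x_i=1]=q_i$, and the $z_i$ are independent copies of them. As in Lemma~\ref{lem:prod}, $x$ is uniform on $R_a(x)$.

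\emph{One step.} Let $Y\subseteq X$ be the current image, and $V$ the set of coordinates that are not constant on $Y$. Let $V'$ be the corresponding set after one more step. Put $w_i=\sum_{j\in V}|J_{ij}|$, so that $\sum_iw_i\le(1-\zeta)|V|$. On $Y$, the value $q_i$ varies by at most $w_i$. So $z_i$ is nonconstant on $Y$ with probability at most $w_i$.

Call a pair in $I$ \emph{risky} if it meets $V$ and $u_{ij}>e^{-2|J_{ij}|}$. \emph{Mark} a coordinate $i$ in any of these cases:
\begin{itemize}
\item $i\in V\setminus I$;
\item $i\in V\cap I$, and $z_i$ is not identically $b_i$ on $Y$;
\item $i\in I\setminus V$, $z_i$ is nonconstant on $Y$, and $b_i\neq x_i$.
\end{itemize}
Suppose $i\in I$ lies in no risky pair. If $i\in V$, it is never in a locked pair. If $i\notin V$, whether it is in a locked pair does not depend on $x\in Y$. Its new value is $x_i$ if it is in a locked pair, and $\mathrm{Maj}(x_i,z_i,b_i)$ otherwise. So it belongs to $V'$ only if it is marked. The same holds for $i\notin I$. Therefore $|V'|\le N_1+2N_2$, where $N_1$ counts marks and $N_2$ counts risky pairs.

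Given $I$, marks are independent, with probabilities at most $1$, $(1+w_i)/2$, and $w_i/2$ in the three cases. Each bound depends on $I$ only through whether $i\in I$. Averaging over $I$ gives, for $s>0$,
\[
\E e^{2sN_1}\le\exp\big((e^{2s}-1)(1-p\zeta/2)|V|\big).
\]
Given $I$, the pairs in $I$ that meet $V$ are risky independently, with probabilities at most $2|J_{ij}|$. Let $Z$ be the sum of $|J_{ij}|$ over these pairs, and let $c=2(e^{4s}-1)$. Then $\E e^{4sN_2}\le\E e^{cZ}$ and $\E Z\le p^2|V|$. Changing whether $j\in I$ changes $Z$ by at most $1$ if $j\in V$, and by at most $w_j\le1$ otherwise. These bounds have squares summing to at most $2|V|$. The bounded differences inequality gives
\[
\E e^{4sN_2}\le\exp\big((cp^2+c^2/4)|V|\big).
\]

\emph{Coalescence.} Let $\kappa$ be a small constant multiple of $\zeta^2$. By Cauchy--Schwarz, for $0<s\le\kappa$,
\[
\E e^{s|V'|}\le\exp\big(s\,(1-p\zeta/2+4p^2+O(s))\,|V|\big)\le\exp\big(s(1-\zeta^2/128)|V|\big).
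\]
Iterating for $t=\lceil128\zeta^{-2}\ln n\rceil$ steps, the final set $V_t$ has $\E e^{\kappa|V_t|}\le e$. The lemma follows since $|F(X)|\le2^{|V_t|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $S$ be the sample bound of Proposition~\ref{prop:eff}. We first learn an explicit distribution $\D'$ of the same type within total variation distance $\xi=\eps/S$ of $\D$, with failure probability at most $\eps$.
\begin{itemize}
\item For product distributions, empirical means suffice.
\item For mixtures of $k$ product distributions, \cite{FOS08} output such a mixture in time $(n/\xi)^{O(k^3)}$.
\item For Ising models, \cite{KM17} recover every parameter to within $\xi'$ in time $\poly(n,e^\Lambda,1/\xi')$, where $\Lambda=\max_i(|\theta_i|+\sum_j|J_{ij}|)$. Taking $\xi'$ to be a small multiple of $\xi/n^2$ gives distance at most $\xi$ and width $1-\Omega(1)$.
\end{itemize}
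Apply Fact~\ref{fact:sub} and Proposition~\ref{prop:eff}, using the walk for $\D'$ from Lemma~\ref{lem:prod} or~\ref{lem:ising}. Drawing the $S$ examples and the test point from $\D$ instead of $\D'$ changes the error by $O(\eps)$. In the realizable case $\err_\A(\rho)\le2\eps$ for all $\rho$. In the agnostic case, $\err_\A(\rho)$ exceeds the error under $\U_\rho$ of the best concept for $\D$ by at most $2\eps$. Averaging over $\rho$ gives $\mathrm{opt}+O(\eps)$.
\end{proof}

\section{Rank and SQ learners: Proof of Theorem~\ref{thm:rank}}

\subsection{Small rank suffices}

\begin{lemma}[Local to global]\label{lem:ltg}
If $\R$ witnesses that $\D$ has rank at most $B$, then every kernel satisfies $\loc_\R(C)\le4\tau+2B^2\|C\|_\D$.
\end{lemma}
\begin{proof}
Write $C=\E[uu^\top]$, and split $u=u_0+u_1$ into its parts on and off the core. Let $e_1,\dots,e_{B'}$, with $B'\le B$, be the $\nu$-orthonormal functions on the core that correspond to the eigenvalues above $\tau$. All eigenvalues are at most $1$, so
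\[
\E_\rho\ip{u,1}_\rho^2\le2\E_\rho\ip{u_0,1}_\rho^2+2\ip{u_1,u_1}_\nu\le2\tau\ip{u_0,u_0}_\nu+2\sum_i\ip{u,e_i}_\nu^2+2\ip{u_1,u_1}_\nu.
\]
Take expectations over $u$. The first and last terms contribute at most $2\tau$ each. Also $\ip{u,e_i}_\nu=\ip{u,e_i\nu/\D}_\D$, and $e_i\nu/\D$ has squared $L^2(\D)$ norm at most $B$. So $\E\ip{u,e_i}_\nu^2\le B\|C\|_\D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(a)]
Use Section~\ref{sec:sim} with $\delta=\alpha$, so that $\tau\le\lambda^2/8$. Fix $h$. Let $\mathcal G$ be the compact set of all $g:X\to[-1,1]$ with $\E_{\rho,r}\ip{g,\phi^h_{\rho,r}}_\rho^2\ge\lambda$. If it is empty, take $\psi=0$.

Otherwise, take any distribution on $\mathcal G$ and let $C=\E[gg^\top]$. Its entrywise square $C\circ C$ is a kernel, by the Schur product theorem. We have
\[
\lambda\le\E_{\rho,r}\ \E_{x,y\sim\U_\rho}\big[C(x,y)\phi^h_{\rho,r}(x)\phi^h_{\rho,r}(y)\big]\le\loc_\R(C\circ C)^{1/2}.
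\]
By Lemma~\ref{lem:ltg}, $\|C\circ C\|_\D\ge\lambda^2/(4B^2)$. The Frobenius norm dominates the operator norm, so for independent draws $g,g'$,
\[
\E\ip{g,g'}_\D^2=\E_{x,y\sim\D}C(x,y)^2\ge\E_{x,y\sim\D}C(x,y)^4\ge\|C\circ C\|_\D^2\ge\frac{\lambda^4}{16B^4}=:\gamma.
\]
By the minimax theorem, there is one distribution over $\psi\in\mathcal G$ with $\E\ip{g,\psi}_\D^2\ge\gamma$ for every $g\in\mathcal G$. This is a $\gamma$-feature rule. With it, \textsc{Lift} has SQ complexity $\poly(B,M/\alpha)$. By Lemma~\ref{lem:lift} its error is at most $4\alpha$ under $\nu$, and hence at most $\eps+4W\alpha$ under $\D$.
\end{proof}

\subsection{Large rank gives a kernel}

\begin{lemma}\label{lem:dual}
Let $W,B\ge1$. Suppose $\D$ does not have rank at most $2B$ with parameters $(2W,\eps,3\tau)$. Then there is a kernel $C$ with $\|C\|_\D\le1/B$ and $\E_\D C(x,x)\ge\eps/2$ such that every subcube satisfies
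\[
\E_{x\sim\U_\rho}C(x,x)\le2/W\qquad\text{or}\qquad C(\rho)\ge\tau^2/(2W).
\]
\end{lemma}
\begin{proof}
Let $H=\{x:\D(x)>1/B\}$, so $|H|\le B$. We have $\D(X\setminus H)>\eps$, since otherwise the points of $H$, weighted by $\D$, would witness rank at most $B$. Let $\mathcal K$ be the compact convex set of kernels with $\|C\|_\D\le1/B$ and $\E_\D C(x,x)\ge\eps/2$. It contains $C_0=\diag(\mathbf 1_{X\setminus H})$. Put
\[
\Phi(C,\rho)=2\tau^{-2}C(\rho)-\E_{x\sim\U_\rho}C(x,x).
\]
It suffices to find $C\in\mathcal K$ with $\Phi(C,\rho)\ge-1/W$ for all $\rho$. By the minimax theorem we may instead fix a distribution $\R$ over subcubes, with mean $\nu$, and find $C\in\mathcal K$ with $\E_{\rho\sim\R}\Phi(C,\rho)\ge-1/W$.

\emph{Case 1: the set $Y=\{x\notin H:\D(x)>W\nu(x)\}$ has $\D(Y)>\eps$.} Take $C=\diag(\mathbf 1_Y)$. Then $\E\Phi\ge-\nu(Y)\ge-1/W$.

\emph{Case 2: some kernel $C_1$ has $\|C_1\|_\D\le1/B$ and $\loc_\R(C_1)\ge\tau^2$.} Take $C=(C_0+C_1)/2$. Then $\E\Phi\ge0$.

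Suppose neither case holds. We derive a contradiction by bounding the rank. Let $A=\E_\rho[\U_\rho\U_\rho^\top]$. The semidefinite program
\[
\max\ \tr(AC)\quad\text{subject to}\quad C\succeq0,\quad C(x,x)\le1,\quad\sqrt\D\,C\sqrt\D\preceq I/B
\]
has value below $\tau^2$, and it is strictly feasible. By strong duality there are $d\ge0$ and $Z\succeq0$ with
\[
A\preceq\diag(d)+\sqrt\D\,Z\sqrt\D,\qquad\sum_xd(x)+\tr(Z)/B\le\tau^2.
\]

Form $X_0$ by removing from the support of $\nu$ the sets $\{d>\tau\nu\}$, $\{\nu<\tau\D\}$, and $O=\{\nu>B\D\}$. The first two have $\nu$-mass at most $\tau$ by summing the defining inequalities. For the third, the kernel $\mathbf 1_O\mathbf 1_O^\top$ has norm $\D(O)\le1/B$, so $\nu(O)^2\le\loc_\R(\mathbf 1_O\mathbf 1_O^\top)<\tau^2$. Thus $\nu(X_0)\ge1-3\tau$.

On $X_0$ we have $P\preceq\tau I+Z'$, where $Z'=\sqrt{\D/\nu}\,Z\sqrt{\D/\nu}$ is positive semidefinite with trace at most $\tau B$. So this submatrix of $P$ has at most $B$ eigenvalues above $2\tau$.

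If $H$ is nonempty, mix $\R$ half and half with the single points of $H$, weighted in proportion to $\D$. Since Case 1 fails, the result is a $(2W,\eps)$-cover. Take $X_0\cup H$ as its core. The new mean is at most $B\D$ on the core and has mass at most $3\tau$ off it. The walk matrix on $X_0\setminus H$ is unchanged. By interlacing, adding $H$ adds at most $B$ eigenvalues above $3\tau$. So $\D$ has rank at most $2B$, a contradiction.
\end{proof}

\subsection{A kernel gives a hard class}

We hide the index of the target in a faint signal. The signal adds up on every subcube that matters and cancels under $\D$.

\begin{lemma}\label{lem:class}
Let $1\le B\le2^n$. Let $C$ be a kernel with $\|C\|_\D\le1/B$ and $\E_\D C(x,x)\ge\eps/2$. Suppose every subcube has $\E_{\U_\rho}C(x,x)\le\alpha^2$ or $C(\rho)\ge\mu$. Then some class has an SQ subcube learner with error $\alpha$ and complexity $\poly(n,1/\alpha,1/\mu)$, while learning it under $\D$ to error $\eps/16$ requires SQ complexity $\Omega(\eps B^{1/12})$.
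\end{lemma}
\begin{proof}
\emph{The class.} Write $C(x,y)=v_x\cdot v_y$, and let $v_\rho=\E_{\U_\rho}v_x$, so $|v_\rho|^2=C(\rho)$. Put $N=\lceil B\rceil$, $\ell=2n+2$, and $L=3\sqrt n$.

For $k\in[N]$ and $j\in[\ell]$, draw independent standard Gaussian vectors $z_{kj}$, each conditioned on $|z_{kj}\cdot v_x|\le L|v_x|$ for all $x$. This event is symmetric and has probability at least $1/2$. So $z_{kj}$ has mean zero, covariance at most $2I$, and density at most twice the Gaussian density. Draw independent uniform signs $\sigma_j(x)$. Then draw independent bits $F_k(x)\in\{0,1\}$ with means
\[
p_k(x)=\frac14\Big(|v_x|+\frac1{L\ell}\sum_{j=1}^\ell\sigma_j(x)\,z_{kj}\cdot v_x\Big)\in[0,|v_x|/2].
\]
The class consists of the functions $f_k=2F_k-1$.

\emph{Learning on subcubes.} Let $\beta=\min\{\alpha,\sqrt\mu/(L\ell)\}/200$. Suppose $C(\rho)\ge\mu$ and $k\neq k'$. For each $j$ independently, $|(z_{kj}-z_{k'j})\cdot v_\rho|\le\sqrt\mu/10$ with probability at most $1/6$. There are at most $12^n$ triples $(\rho,k,k')$. So with probability at least $0.9$, for every such $\rho$, the $N$ vectors
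\[
\big(z_{kj}\cdot v_\rho/(4L\ell)\big)_{j\in[\ell]}
\]
are pairwise more than $5\beta$ apart in the maximum norm.

Given the $z_{kj}$, the signs and bits at different points are independent. Call $\rho$ \emph{large} if it has at least $c_0n/\beta^2$ points, for a large constant $c_0$. By Hoeffding's inequality, with probability at least $0.9$, all large $\rho$ and all $k,j$ satisfy
\[
\ip{F_k,\sigma_j}_\rho=\frac{z_{kj}\cdot v_\rho}{4L\ell}\pm\beta,\qquad \E_{\U_\rho}F_k\le\frac14\E_{\U_\rho}|v_x|+\beta.
\]
The learner has three cases. If $\rho$ is not large, it queries the label of each point. If $\rho$ is large and $C(\rho)\ge\mu$, it queries the $\ell$ correlations to within $\beta$ and identifies $k$. Otherwise $\E_{\U_\rho}|v_x|\le\alpha$, and it outputs the constant $-1$.

\emph{Hardness under $\D$.} Let $G_k(x)=F_k(x)-|v_x|/4$. Given the signs, the $G_k$ are independent with mean zero. Their covariance is the sum of two parts. The first is the covariance of $p_k$, which is at most $2(4L\ell)^{-2}\sum_j\diag(\sigma_j)\,C\diag(\sigma_j)$ and so has norm at most $1/B$. The second is diagonal with entries at most $|v_x|$. Its norm is at most $\max_x\D(x)|v_x|\le B^{-1/2}$, because $\D(x)|v_x|^2\le\|C\|_\D$.

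Hence $\E\ip{G_k,G_{k'}}_\D^2\le2B^{-1/2}$ for $k\ne k'$. With probability at least $3/4$, the average of $\ip{G_k,G_{k'}}_\D^2$ over all $N^2$ pairs is at most $12B^{-1/2}$. Fix an outcome satisfying this and the two earlier events. This average is the squared Frobenius norm of $\sqrt\D\,\E_k[G_kG_k^\top]\sqrt\D$. Thus
\[
\E_k\ip{G_k,\phi}_\D^2\le\vartheta:=4B^{-1/4}\qquad\text{for all }\phi:X\to[-1,1].
\]

Run an algorithm of complexity $M$, answering as if each $x$ were labeled $+1$ with probability $|v_x|/4$. An answer differs from the truth for $f_k$ by $2|\ip{G_k,\phi}_\D|$, where $\phi$ is the query's correlational part. So all answers are valid for all but a $4M^3\vartheta$ fraction of the $k$.

Let $H:X\to\{0,1\}$ indicate where the output predicts $+1$. Its error on $f_k$ is
\[
\E_\D\big[H+\tfrac14|v_x|(1-2H)\big]+\ip{G_k,1-2H}_\D.
\]
The first term is at least $\E_\D|v_x|/4\ge\eps/8$. So against valid oracles, the expected error on a random $f_k$ is at least $\eps/8-\sqrt\vartheta-4M^3\vartheta$. For this to be at most $\eps/16$ we need $M=\Omega(\eps B^{1/12})$.
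\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(b)]
The decomposition into single points has rank at most $2^n$, so $B<2^n$. Apply Lemma~\ref{lem:dual} with $W/2$, $B/2$, and $\tau/3$. Then apply Lemma~\ref{lem:class} with $\alpha=2/\sqrt W$ and $\mu=\tau^2/(9W)$.
\end{proof}

\section{Size and general learners: Proof of Theorem~\ref{thm:size}}

Let $L_\rho=\{x\in\rho:\U_\rho(x)>B\D(x)\}$, and note that $\D(L_\rho)\le1/B$. Call $\rho$ \emph{heavy} if $\U_\rho(L_\rho)\le\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:size}(a)]
This is the argument of~\cite{BLMT23} with rejection sampling. Given the test point, draw $\rho$ from the posterior of the cover. Accept an example $z\in\rho\setminus L_\rho$ with probability $\U_\rho(z)/(B\D(z))$, and reject all others. Among $\lceil 2mB/\alpha\rceil$ examples, $m$ are accepted except with probability $\alpha$. Their law is within $m\tau\le\alpha$ of $\U_\rho^m$. One call to the learner then gives error at most $3\alpha$ under $\nu$, and at most $\eps+3W\alpha$ under $\D$.
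\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
For every distribution over heavy subcubes, the set $\{\D>W\nu\}$ has $\D$-mass above $\eps$ and $\nu$-mass at most $\alpha=1/W$. By the minimax theorem, there is $w:X\to[0,1]$ with $\E_\D w\ge\eps$ and $\E_{\U_\rho}w\le\alpha$ for all heavy $\rho$. If no subcube is heavy, take $w=1$. Set $f(x)=1$ with probability $(w(x)+\alpha)/4$, independently for each $x$. The class is $\{f\}$.

\emph{The learner.} Let $r=2n+\lceil4n/\alpha\rceil$, $n'=\max\{10n/\alpha^2,2r/\tau\}$, and $m=\lceil n'/\alpha\rceil$. Suppose the learner's sample contains $r$ distinct points of $L_\rho$, and the first $r$ such points are labeled according to $f$. Then it outputs $f$. Otherwise it follows the \emph{default rule}: memorize the sample and predict $-1$ elsewhere.

We check that its error is at most $\alpha$.
\begin{itemize}
\item If $\rho$ has at most $n'$ points, the expected unseen fraction is at most $n'/m\le\alpha$.
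\item If $\rho$ is larger and not heavy, then $|L_\rho|\ge2r$. Seeing $r$ distinct points of $L_\rho$ takes at most $2r/\tau\le\alpha m$ examples in expectation. So the output is $f$ except with probability $\alpha$.
\item If $\rho$ is larger and heavy, the error is at most the fraction of $\rho$ where $f=1$. By Hoeffding's inequality this is at most $\alpha$ for all such $\rho$, except with probability $2^{-n}$ over $f$.
\end{itemize}

\emph{The lifter.} Suppose its cost is $N\le B/4$. The probability that some $L_\rho$ contains $2n$ of its examples is at most $3^n(N/B)^{2n}\le2^{-n}$. Consider the run in which every call is answered by the default rule. Given the examples, this run is independent of $f$ at all unseen points. So each call would have revealed $f$ with probability at most $(1-\alpha/4)^{r-2n}\le2^{-n}$.

In this run, the prediction at an unseen $x$ is wrong with probability at least $w(x)/4$. A point with $\D(x)\ge1/B$ is a heavy subcube, so it has $w(x)\le\alpha$. The other seen points have total mass at most $N/B$. Hence, for some $f$ on which the learner is correct, the lifter's error is at least
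\[
(\eps-\alpha-N/B)/4-(N+2)2^{-n}.
\]
Since $\alpha\le\eps/2$, error $\eps/16$ requires $N=\Omega(\eps\min\{B,2^n\})$. The points with $\D(x)\ge\eps2^{-n}$ show that the size is at most $2^n/\eps$. So $2^n\ge\eps B$, and $N=\Omega(\eps^2B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
The upper bound follows from Theorem~\ref{thm:rank}(a) and the eigenvalue count in Lemma~\ref{lem:prod}.

For the SQ lower bound, let $\varphi(1)=\sqrt3$ and $\varphi(-1)=-1/\sqrt3$. The functions $\varphi_S(x)=\prod_{i\in S}\varphi(x_i)$ are orthonormal under $\D$. With $k=\lceil\log_2n\rceil$, consider the kernel
\[
C=\frac12I+\frac12\cdot3^{-k}\binom nk^{-1}\sum_{|S|=k}\varphi_S\varphi_S^\top.
\]
Its diagonal is at least $1/2$, and $\|C\|_\D\le(3/4)^n+\binom nk^{-1}=n^{-\Omega(\log n)}$. Whether coordinate $i$ is free or fixed, $|\E_{\U_\rho}\varphi(x_i)|\ge1/\sqrt3$. So $C(\rho)\ge9^{-k}/2$ for every $\rho$. Lemma~\ref{lem:class} gives the required class.

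For the blackbox lower bound, every subcube satisfies
\[
\U_\rho(\rho\setminus L_\rho)\le\sum_x\sqrt{B\,\U_\rho(x)\D(x)}\le\sqrt B\cdot0.97^n.
\]
Indeed, the sum factors over coordinates, and each factor is $\sqrt{1/4}$, $\sqrt{3/4}$, or $\sqrt{1/8}+\sqrt{3/8}$. So no subcube is heavy for $B=1.05^n/4$, and Theorem~\ref{thm:size}(b) applies.
\end{proof}

\end{document}
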